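# Control of SIR Epidemics: The Asymptotically Exact Price of Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much extra isolation is needed to keep a susceptible-infected-removed (SIR) epidemic below an infection threshold when its constant rates are unknown. The states are reported every $h$ time units with errors bounded by a multiple of $v$, and the isolation rate is held between reports. We assume a known compact set of strictly feasible epidemics. For each relative interior point that needs isolation, we prove that the least worst-case additional cost is $\Gamma v+Hh^2+o(v+h^2)$ as $v,h\to0$. The coefficient $H$ is explicit, and $\Gamma$ is the value of an infinite-dimensional linear program. One strategy attains this expansion at all such points, even when the optimal control saturates. When the isolation capacity is at least the initial growth rate, we also give a strategy that uses no parameter bounds and has a nonasymptotic cost bound of order $v+h^2$.

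## 1 Introduction

Keeping infections below a capacity limit at least cost is well understood when the model is known. For isolation, Acemoglu et al. [1] showed that one should wait until the limit is reached and then hold the infection level there until herd immunity. Related solutions for transmission control appear in [2,3,4]. Optimal interventions can, however, be very sensitive to small errors [5].

Several works therefore design feedback that tolerates uncertainty, using funnel control [6], simple feedback rules [7], or robust barrier functions [8]. The closest work is that of She, Xin, Sundaram and Paré [9]. They estimate the rates from samples with step $h$ and noise level $v$, with an error bound of order $h+v/h$, and insert pessimistic values into the policy of [1]. Their main results [9, Theorems 3 and 4] state that this strategy is feasible and bound its additional cost in terms of its own switching times. The analysis assumes that the input bound never obstructs the optimal policy. It does not bound the switching times or say how much additional cost is unavoidable.

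We determine the unavoidable cost to leading order. Our contributions are:

- For a compact set of strictly feasible epidemics and small $h$, we give a sampled strategy that respects the threshold at all times (Theorem 2). The optimal control may saturate.
- At every relative interior point that needs isolation, we find the least worst-case additional cost up to $o(v+h^2)$ and show that our strategy attains it (Theorem 3, the main result). The strategy of [9], with the parameter bounds of [9], pays at least a constant times $h+v/h\ge2\sqrt v$ (Section 4.5).
- If the isolation capacity is at least the initial growth rate and the epidemic starts sufficiently below the threshold, two reports of the infection level at a time suffice for an explicit bound of order $v+h^2$ (Theorem 4).

Several tools are borrowed. Discarding models that contradict the data is set-membership estimation [10], which was combined with barrier functions in [11]. Margins for safety between samples are used in [12], and the bouncing of sampled trajectories along a state constraint is described in [13]. Lemmas 1 and 2 adapt the viability and phase-plane arguments of [3,4] to isolation. Our lower bounds use the familiar principle that a controller must protect every model it cannot exclude; see [14] for a recent stochastic version.

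Section 2 formulates the problem, and Section 3 treats estimation. Section 4 contains the control results. Section 5 gives a numerical example, and Section 6 concludes.

### Notation

We write $X_\theta(t)$ for a quantity generated by the epidemic $\theta$ under the control being discussed, and omit the subscript for the true epidemic. Two epidemics are always compared under the same control function. A star marks the optimal trajectory. Positive constants $c,C$ may change from line to line and do not depend on $v$, $h$ or the measurement errors.

## 2 Problem Formulation

This section describes the model, the available data and the cost criterion.

### 2.1 Epidemic Model with Isolation

As in [9], the susceptible and infected proportions obey
$$\dot S=-\beta SI,\qquad \dot I=(g-u)I,\qquad g=\beta S-\gamma, \tag{1}$$
where the isolation rate $u(t)\in[0,\bar u]$ is measurable and $\bar u>0$. The growth rate $g$ decreases, since $\dot g=-\beta^2SI$. An *instance* is a vector $\theta=(\beta,\gamma,S_0,I_0)$ with positive entries and $S_0+I_0\le1$. Put $U(t)=\int_0^tu$.

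Let $\rho=\gamma/\beta$ and $\bar\rho=(\gamma+\bar u)/\beta$, and define
$$F(S,r)=S-r-r\ln(S/r),\qquad F_+(S,r)=F(\max\{S,r\},r).$$
The function $F$ is nonnegative and increases as $r$ moves away from $S$, and $F_+$ is $C^1$. Under a constant rate $u$, the quantity $I+F(S,(\gamma+u)/\beta)$ is conserved. Hence
$$P=I+F_+(S,\rho),\qquad Q=I+F_+(S,\bar\rho)$$
are the future infection peaks under no isolation and full isolation, respectively. Under any control,
$$\dot P=(\min\{g,0\}-u)I,\qquad \dot Q=(\min\{g,\bar u\}-u)I. \tag{2}$$
We write $P_0=P(0)$.

### 2.2 Sampled Measurements

Reports arrive at the times $t_k=kh$. They are *admissible* if
$$|\hat X_k-X(t_k)|\le\nu_Xv,\qquad X\in\{S,I\},$$
where $v>0$, $\nu_I=1$, and $\nu_S>0$ is fixed. The errors are otherwise arbitrary. A *strategy* maps the reports up to $t_k$ to a rate $u_k\in[0,\bar u]$, which is held on step $k$, the interval $[t_k,t_{k+1})$. The step is *active* if $u_k>0$.

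### 2.3 Optimal Control Problem

Fix $\bar I\in(0,1)$. A control is *feasible* if $I(t)\le\bar I$ for all $t\ge0$. Its cost is $J(u)=\int_0^\infty u\,dt$. Its *additional cost* is $\mathcal C=J(u)-J^*$, where $J^*$ is the least cost of any feasible control for the true instance.

**Assumption 1.** The true instance lies in a known compact set $K$ of instances, each of which satisfies $Q(0)<\bar I$.

By Lemma 1 below, no feasible control exists when $Q(0)>\bar I$. A strategy $\pi$ is *robust* if its control is feasible for every $\theta\in K$ and all admissible reports. Let $\mathcal C(\pi,\theta)$ be the supremum of its additional cost over admissible reports, and let
$$\mathcal C_{\min}(\theta)=\inf_{\pi\text{ robust}}\mathcal C(\pi,\theta).$$
This infimum includes robust strategies tailored to $\theta$.

### 2.4 Problem Statement

**Problem 1 (Estimation).** How accurately do the reports determine the instance?

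**Problem 2 (Feasibility).** Can a strategy use the reports to stay near the threshold without ever crossing it?

**Problem 3 (Least Additional Cost).** What is $\mathcal C_{\min}(\theta)$, and can one strategy attain it for different $\theta$?

**Problem 4 (Prior Knowledge).** What can be guaranteed without parameter bounds?

Section 3 answers Problem 1, and Section 4 answers the others.

## 3 Parameter Estimation

We keep all instances that agree with the reports under the applied control:
$$K_k=\{\theta'\in K:\ |X_{\theta'}(t_i)-\hat X_i|\le\nu_Xv\ \text{ for } i\le k,\ X\in\{S,I\}\}.$$
These sets are compact and nested, and they contain the true instance $\theta$.

**Theorem 1.** For every $\tau>0$ there are $C,h_0>0$ such that, for $h\le h_0$, any control and any admissible reports,
$$\|\theta'-\theta\|\le Cv\qquad\text{whenever }\theta'\in K_k\text{ and }t_k\ge\tau .$$

*Proof.* Let $\Delta=\max_{[0,\tau]}(|S_{\theta'}-S_\theta|+|I_{\theta'}-I_\theta|)$. On $[0,\tau]$ the states are bounded away from zero, uniformly over $K$ and the controls. Integrating (1) gives
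$$\beta=\frac{\ln(S_0/S(\tau))}{\int_0^\tau I\,dt},\qquad \gamma\tau=\beta\int_0^\tau S\,dt-U(\tau)-\ln\frac{I(\tau)}{I_0}.$$
Therefore
$$\|\theta'-\theta\|\le C\Delta. \tag{3}$$
By Grönwall's inequality, the state differences are Lipschitz in time with constant $C\|\theta'-\theta\|$. At sampling times up to $t_k$ they are at most $2\nu_Xv$. Thus $\Delta\le Cv+Ch\|\theta'-\theta\|$, and the last term is absorbed in (3) when $h$ is small. ∎

## 4 Control of Epidemic Spread

We first derive an exact formula for the additional cost. We then construct a robust strategy and prove that it is asymptotically optimal.

### 4.1 Feasibility and the Optimal Control Strategy

**Lemma 1.** A control is feasible if and only if $Q(t)\le\bar I$ for all $t$. A feasible control exists if and only if $Q(0)\le\bar I$.

*Proof.* We have $I\le Q$, with equality once $S\le\bar\rho$. While $S>\bar\rho$, both $I$ and $Q$ are nondecreasing, so $S$ reaches $\bar\rho$ in finite time. Hence $Q(t)>\bar I$ forces a violation. The control $u\equiv\bar u$ makes $Q$ nonincreasing, which gives the second claim. ∎

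Suppose now that $Q(0)<\bar I<P_0$, so that isolation is needed. For $S\in[\rho,S_0]$ let
$$M(S)=\min\{P_0-F(S,\rho),\ \bar I-F_+(S,\bar\rho)\}.$$
The first entry minus the second is positive at $\rho$, negative at $S_0$, and has derivative $-\min\{g,\bar u\}/(\beta S)$. So the entries agree at exactly one point $S_b$. Put
$$g_b=\beta S_b-\gamma,\qquad u_b=\min\{g_b,\bar u\}.$$
Let $t_b$ and $t_h$ be the times at which $S$ reaches $S_b$ and $\rho$.

Define $u^*=\min\{g,\bar u\}$ while $\rho<S\le S_b$, and $u^*=0$ otherwise. By (2), this control is feasible and $I^*=M(S^*)$ on $[0,t_h^*]$. On that interval $I^*$ is nondecreasing from $I_0$ to $\bar I$, so $t_h^*<\infty$ and $I_0\le M\le\bar I$. The setting of [9] is the *unsaturated case* $g_b\le\bar u$.

For a feasible control, define
$$D=\bar I-Q,\qquad E=M(S)-I=\min\{P_0-P,\ D\}\ge0\quad(t\le t_h).$$
Then $E=P_0-P$ before $t_b$, and $E=D$ after $t_b$.

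**Lemma 2.** Every feasible control of finite cost has $t_h<\infty$ and
$$J(u)-J(u^*)=\int_0^{t_h}\frac{gE}{M(S)}\,dt+\ln\frac{\bar I}{I(t_h)}+\int_{t_h}^\infty u\,dt. \tag{4}$$
In particular, $u^*$ is optimal. In the unsaturated case, $J^*=P_0/\bar I-1$.

*Proof.* Before $t_h$ we have $I\ge I_0e^{-J(u)}$, so $t_h<\infty$. By (1),
$$U(t_h)=\int_0^{t_h}g\,dt-\ln\frac{I(t_h)}{I_0}.$$
The integral $\int_0^{t_h}gI/M(S)\,dt=\int_\rho^{S_0}(1-\rho/S)/M(S)\,dS$ does not depend on the control, so it equals $\int_0^{t_h^*}g^*dt$. Subtracting the displayed identity for $u^*$ from the one for $u$ gives (4), whose terms are nonnegative. In the unsaturated case $I^*=\bar I$ wherever $u^*>0$, and (2) gives $\bar IJ^*=P_0-\bar I$. ∎

For $X\in\{S,I,P,Q\}$, let $\phi_X(t)$ be the gradient of $X_{\theta'}(t)$ in $\theta'$ at $\theta$, with the function $u^*(\cdot)$ held fixed. These gradients are continuous in $t$, and $\phi_P(t_h^*)=\phi_Q(t_h^*)$.

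Both $S$ and $S^*$ solve $dS/d\sigma=-\beta SM(S)$ after a change of time. More precisely,
$$S(t)=S^*(\sigma(t)),\qquad \sigma(t)=t-\int_0^t\frac{E}{M(S)}\,ds\qquad(t\le t_h). \tag{5}$$

**Lemma 3.** Consider a sequence of feasible controls with $\mathcal C\to0$. Then $0\le t_b-t_b^*\le\mathcal C/g_b$ and $t_h^*\le t_h\to t_h^*$. The functions $U,S,I$ converge to $U^*,S^*,I^*$ uniformly on bounded intervals. If also $v\to0$, then uniformly for bounded $t$ and $p$,
$$X_{\theta+vp}(t)-X_\theta(t)=v\,\phi_X(t)^\top p+o(v),\qquad X\in\{S,I,P,Q\}. \tag{6}$$

*Proof.* The bounds on $t_b-t_b^*$ follow from (4), (5) and $g\ge g_b$ on $[0,t_b]$. Equation (5) also gives $t_h\ge t_h^*$.

Since $I\ge I_0e^{-J(u)}$ on $[0,t_h]$, we have $\dot g\le-c$ there. So $t_h$ is bounded and $g(t)\ge c(t_h-t)$. The functions $E$ are uniformly Lipschitz, and (4) therefore forces $E\to0$ uniformly. Now (5) gives $t_h\to t_h^*$ and uniform convergence on $[0,t_h^*]$ of $S$, of $I=M(S)-E$, and of $U=\int g-\ln(I/I_0)$. Since $U$ is monotone and $J(u)\to J^*$, it converges uniformly on $[0,\infty)$.

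With $Z=Ie^{U}$, system (1) becomes $\dot S=-\beta SZe^{-U}$, $\dot Z=(\beta S-\gamma)Z$. On bounded intervals, its solution and the gradient of that solution in $\theta$ are jointly continuous in $\theta$ and in $U$ with the uniform norm. As $F_+$ is $C^1$, the remaining claims follow. ∎

### 4.2 Robust Control Strategy

Under a held input, $I$ can peak between two reports. We guard against this with a margin that is imposed only where it is needed. For each instance put $x=\beta h$ and $\mu(S)=\frac18e^{3x}x^2\bar I^2S$, and define
$$B=I+\begin{cases}F(S,\bar\rho),& S>\bar\rho e^{-2x}\quad\text{(upper zone)},\\ \mu(S),&\rho e^{2x}\le S\le\bar\rho e^{-2x}\quad\text{(middle zone)},\\ F_+(S,\rho),&S<\rho e^{2x}\quad\text{(lower zone)}.\end{cases}$$

**Definition 1 (Robust Strategy $\pi_K$).** At time $t_k$, choose the smallest $u_k\in[0,\bar u]$ for which $B_{\theta'}(t_{k+1})\le\bar I$ for all $\theta'\in K_k$.

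**Theorem 2.** Under Assumption 1 there is $h_0>0$ such that $\pi_K$ is well defined and robust for all $h\le h_0$ and all $v>0$.

*Proof.* All smallness conditions below are uniform over $K$. In one step $\ln S$ falls by at most $x$, so for small $h$ no step skips the middle zone. Since $F(S,Se^{\pm x})=Sx^2(\frac12+o(1))$, for small $h$ we have
$$F(S,r)\ge\mu(S)\quad\text{whenever }|\ln(S/r)|\ge x. \tag{7}$$
It follows that $B$ is lower semicontinuous in the state. Checking the three zones also gives
$$Q\le B\le\min\{P,\ Q+Ch^2\}. \tag{8}$$

*The rate $\bar u$ preserves $B\le\bar I$ over a step.* If the step starts in the upper zone, then $I+F(S,\bar\rho)$ is conserved, and it dominates $B$ in the middle zone by (7). In the lower zone, $B=P$ is nonincreasing. Within the middle zone, both $I$ and $\mu(S)$ decrease. If the step passes from the middle to the lower zone, then $g=O(h)$ on it, and its final value satisfies $B\le\bar Ie^{-\bar uh/2}+O(h^2)\le\bar I$.

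By (8) and Assumption 1, $B(0)\le\bar I$ on $K$. By induction, the set of rates allowed in Definition 1 is closed and contains $\bar u$. Thus $\pi_K$ is well defined, and the true instance satisfies $B(t_k)\le\bar I$ for every $k$.

*The threshold holds between reports.* Suppose that $I$ has a maximum $I_p$ inside step $k$. At that time $S=r:=(\gamma+u_k)/\beta\le\bar\rho$. If the step starts in the lower zone, then $I_p\le P(t_k)\le\bar I$. If it ends in the upper zone, then
$$I_p=I(t_{k+1})+F(S(t_{k+1}),r)\le B(t_{k+1})\le\bar I .$$
Otherwise $S\in[\rho e^x,\bar\rho e^{-x}]$ at both endpoints, so $I+\mu(S)\le\bar I$ at both by (7). Let $t_i$ be the endpoint nearer to the peak. We have $(\ln I)''=-\beta^2SI$, $I_p\le\bar Ie^x$, and $S\le S(t_i)e^x$ on the step. Hence
$$I_p-I(t_i)\le I_p\ln\frac{I_p}{I(t_i)}\le\frac{\beta^2h^2}{8}S(t_i)e^xI_p^2\le\mu(S(t_i)),$$
and $I_p\le\bar I$. ∎

### 4.3 Additional Control Cost

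Let $L$ be the linear space parallel to the affine hull of $K$. Call $\theta$ *regular* if it is an interior point of $K$ relative to that hull and $P_0>\bar I$. Taking $L\ne\mathbb R^4$ allows exact prior knowledge such as $S_0+I_0=1$.

The effect of noise is described by a linear program. Its variable $d(t)$ is a perturbation of the instance that the errors keep hidden until time $t$. For a bounded measurable $d:[t_b^*,t_h^*]\to L$, put $A_s=\{0\}\cup\{d(t):t\ge s\}$. Let $\mathcal D$ be the set of those $d$ for which
$$|\phi_X(s)^\top(p-p')|\le2\nu_X\quad\text{for all }s\in[0,t_h^*],\ p,p'\in A_s,\ X\in\{S,I\}. \tag{9}$$
With $w=g^*/I^*$, define
$$\ell(d)=\int_{t_b^*}^{t_h^*}w\,\phi_Q^\top d\,dt+\frac{\phi_Q(t_h^*)^\top d(t_h^*)}{\bar I},\qquad \Gamma=\sup_{d\in\mathcal D}\ell(d).$$

**Lemma 4.** Let $\theta$ be regular.

1. We have $0\le\Gamma<\infty$. If $L$ contains the coordinate direction of $\gamma$, then $\Gamma>0$.
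2. In the unsaturated case, $\Gamma\le2P_0/\bar I^2$. Equality holds if $L=\mathbb R^4$ and $\nu_S\ge S_0/\bar I$.

*Proof.* Differentiating (3) with $\tau=t_b^*$ gives $\|p\|\le C\max_{s\le t_b^*}(|\phi_S(s)^\top p|+|\phi_I(s)^\top p|)$ for $p\in L$. So $\mathcal D$ is uniformly bounded, and it contains $0$.

If $L$ contains the direction of $\gamma$, then small multiples of that direction, of either sign and supported on any interval, belong to $\mathcal D$. Thus $\Gamma=0$ would imply $\partial_\gamma I=\partial_\gamma Q=0$ on an interval just before $t_h^*$. On that interval (1) would give $\beta\,\partial_\gamma S=1$ and make $\partial_\gamma\ln S$ constant. Then $S^*$ would be constant, which is false.

In the unsaturated case $\phi_Q=\phi_I$ on $[t_b^*,t_h^*]$, so (9) gives $\ell(d)\le2(J^*+1)/\bar I=2P_0/\bar I^2$. For equality, observe that under any control the states of
$$\theta^\lambda=(\beta/\lambda,\ \gamma,\ \lambda S_0,\ \lambda I_0) \tag{10}$$
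are $\lambda$ times those of $\theta$. The constant $d=(2/\bar I)(-\beta,0,S_0,I_0)$ therefore has $\phi_X^\top d=2X^*/\bar I$ for $X\in\{S,I\}$. It satisfies (9) and attains the bound. ∎

We can now state the main result.

**Theorem 3.** Let Assumption 1 hold and let $\theta$ be regular. Let $\alpha$ be the fractional part of $t_b^*/h$, and put
$$H=\frac{u_b^2}{48}+\frac{u_bg_b}{2}\,\alpha(1-\alpha).$$
As $v,h\to0$, at any relative speed,
$$\mathcal C_{\min}(\theta)=\Gamma v+Hh^2+o(v+h^2),\qquad \mathcal C(\pi_K,\theta)=\Gamma v+Hh^2+o(v+h^2).$$

*Proof.* Put $\epsilon=v+h^2$ and work along an arbitrary sequence $(v,h)\to0$. Let $t_s\in[t_b^*,t_h^*)$ be the time at which $g^*=u_b$. On $(t_b^*,t_s)$ we have $S^*>\bar\rho$. On $(t_s,t_h^*)$ we have $\rho<S^*<\bar\rho$ and $I^*=\bar I$. With $\kappa=-\dot g^*$,
$$\int_{t_s}^{t_h^*}w\bar I\kappa\,dt=\frac{u_b^2}{2}. \tag{11}$$
We estimate the terms of (4). Part 1 is used for both bounds, Part 2 proves the lower bound, and Parts 3–5 prove the upper bound.

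**Part 1: the entry step.** Consider feasible held controls with $\mathcal C=O(\epsilon)$, and let $t_j\le t_b<t_{j+1}$. By (2), $\dot E$ is uniformly Lipschitz on this step except for a jump of $-u_bI(t_b)$ at $t_b$. The trapezoid formula gives
$$\int_{t_j}^{t_{j+1}}E\,dt=\frac h2\big(E(t_j)+E(t_{j+1})\big)+\frac{u_bI(t_b)}2(t_b-t_j)(t_{j+1}-t_b)+O(h^3).$$
By Lemma 3, $t_b-t_b^*=O(\epsilon)$. The periodic extension of $\alpha(1-\alpha)$ is Lipschitz, so $(t_b-t_j)(t_{j+1}-t_b)=\alpha(1-\alpha)h^2+O(h\epsilon)$. Also $I(t_b)\to M(S_b)$. Therefore
$$\int_{t_j}^{t_{j+1}}\frac{gE}{M}\,dt=\frac{u_bg_b}2\alpha(1-\alpha)h^2+R+o(\epsilon),\qquad 0\le R\le Ch\big(E(t_j)+E(t_{j+1})\big). \tag{12}$$

**Part 2: the lower bound.** Take any robust strategy for each $(v,h)$. Fix $d\in\mathcal D$ and $\lambda\in(0,1)$. Let $c_X(s)$ be the midpoint of the smallest closed interval containing $\phi_X(s)^\top A_s$. By (9),
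$$|\phi_X(s)^\top p-c_X(s)|\le\nu_X\qquad(p\in A_s).$$
Extend $d$ and $c_X$ beyond $t_h^*$ by their final values, and give the strategy the reports
$$\hat X_k=X(t_k)+\lambda v\,c_X(t_k).$$
They are admissible because $0\in A_s$. We may assume that the resulting additional cost is $O(\epsilon)$, since this holds along any subsequence on which the claimed lower bound fails. Then Lemma 3 applies.

For $t\in[t_b^*,t_h]$, the instance $\theta+\lambda v\,d(t)$ lies in $K$ when $v$ is small. By (6), it differs from every report up to time $t$ by at most $\lambda\nu_Xv+o(v)\le\nu_Xv$. So the strategy could be facing this instance. By Lemma 1, its value of $Q$ must stay at most $\bar I$ throughout the step containing $t$. Using (6) again,
$$\min_{\text{step containing }t}D\ \ge\ \lambda v\,\phi_Q(t)^\top d(t)-o(v), \tag{13}$$
uniformly in $t$. In particular,
$$\ln\frac{\bar I}{I(t_h)}\ge\frac{D(t_h)}{\bar I}\ge\frac{\lambda v\,\phi_Q(t_h^*)^\top d(t_h^*)}{\bar I}-o(v). \tag{14}$$

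Next consider a step in $[t_{j+1},t_h^*]$ on which $S<\bar\rho$. Such steps cover $[t_s,t_h^*]$ up to length $o(1)$. Let $t_p$ maximize $I$ on the closed step. Since $(\ln I)''=-\kappa(t_p)+o(1)$,
$$\ln I(t_p)-\ln I(t)\ge(\kappa(t_p)-o(1))(t-t_p)^2/2 .$$
This also holds when $t_p$ is an endpoint. Here $D=\bar I-I$ and $I\to\bar I$, and the integral of $(t-t_p)^2/2$ over the step is at least $h^3/24$. Hence
$$\int_{\text{step}}\Big(D-\min_{\text{step}}D\Big)dt\ge(\bar I\kappa(t_p)-o(1))\frac{h^3}{24}. \tag{15}$$

On each full step in $[t_{j+1},t_h^*]$, write $E=\min D+(D-\min D)$. Insert (12)–(15) into (4), using $g/M\to w$ and (11). We obtain
$$\mathcal C\ge\lambda v\,\ell(d)+Hh^2-o(\epsilon).$$
Since $d$ and $\lambda$ are arbitrary, $\mathcal C_{\min}(\theta)\ge\Gamma v+Hh^2-o(\epsilon)$.

**Part 3: a first upper bound.** Run $\pi_K$ with arbitrary admissible reports. By Assumption 1, (8) and $\dot Q\le\bar u$, all steps starting before some fixed $\tau>0$ are inactive. Theorem 1 therefore applies to every active step.

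If step $k$ is active, each smaller rate is rejected by some member of $K_k$. Let that rate increase to $u_k$, and take a limit point $\theta_k\in K_k$ of the rejecting instances. By (8), under the applied control,
$$P_{\theta_k}(t_{k+1})\ge\bar I,\qquad Q_{\theta_k}(t_{k+1})\ge\bar I-Ch^2. \tag{16}$$
Moreover, $B_{\theta_k}(t_{k+1})\ge\bar I$ unless $S_{\theta_k}(t_{k+1})$ is on a zone boundary. For inactive steps put $\theta_k=\theta$. In both cases $\|\theta_k-\theta\|\le Cv$.

Consider times up to $\min\{t_h,t_h^*+1\}$. By (16), an active step ends with $E\le D\le C\epsilon$. By (2), $E$ does not increase on an inactive step. Since $E(0)=0$, we get $E(t_k)\le C\epsilon$ at all these sampling times. As $E$ is Lipschitz and $\sigma\le t_h^*$, equation (5) gives $t_h\to t_h^*$.

On each full step before $t_h$ other than the entry step, $\dot E$ is uniformly Lipschitz, so $E=O(\epsilon)$ throughout. On the entry step and on the partial step ending at $t_h$, we have $E=O(\epsilon+h)$. The first integral in (4) is therefore $O(\epsilon)$.

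Since $\dot g\le-c$ on bounded intervals, there is a sampling time $t_k=t_h+O(v+h)$ at which all members of $K_k$ have $g\le0$, and hence $P=I\le\bar I$. By (2) and (8), all steps from then on are inactive. Some step is active because $P_0>\bar I$. Let $n$ be the last one, and put $T=t_{n+1}$. Then
$$\ln\frac{\bar I}{I(t_h)}+\int_{t_h}^\infty u\,dt\ \le\ \ln\frac{\bar I}{P(T)}\ \le\ \ln\frac{P_{\theta_n}(T)}{P_\theta(T)}=O(v). \tag{17}$$
Indeed, if $T\le t_h$ then $P(T)=I(t_h)$. If $T>t_h$, then $P(T)=I(T)$, and $g\le0$ gives $\int_{t_h}^Tu\le\ln(I(t_h)/I(T))$. The second inequality follows from (16).

Thus $\mathcal C=O(\epsilon)$, and Lemma 3 and (12) apply. Since $U^*$ is strictly increasing on $[t_b^*,t_h^*]$, we also have $T\to t_h^*$. By (6), the left side of (17) is at most
$$\phi_Q(t_h^*)^\top(\theta_n-\theta)/\bar I+o(v). \tag{18}$$

**Part 4: a nearly feasible point of the linear program.** Define
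$$d(t)=\frac{\theta_{\lfloor t/h\rfloor}-\theta}{v}\quad(t_b^*\le t<t_h^*),\qquad d(t_h^*)=\frac{\theta_n-\theta}{v}.$$
Given $s\in[0,t_h^*]$, let $i=\min\{\lfloor s/h\rfloor,n\}$, so that $t_i=s-o(1)$ uniformly. All instances $\theta+vp$ with $p\in A_s$ lie in $K_i$. Their values of $X(t_i)$ thus differ by at most $2\nu_Xv$. By (6), condition (9) holds with right side $2\nu_X+o(1)$. Dividing $d$ by a factor $1+o(1)$ puts it in $\mathcal D$, so
$$\ell(d)\le\Gamma+o(1). \tag{19}$$

**Part 5: the sharp upper bound.** The function $E$ vanishes until the first active step. That step ends with $D=O(\epsilon)$, whereas $Q^*<\bar I$ before $t_b^*$, so it starts after $t_b^*-o(1)$. Hence $[0,t_j]$ contributes $o(\epsilon)$ to (4). So does the partial step ending at $t_h$, where $g=O(h)$. In (12) we have $R=o(\epsilon)$.

Fix a small $\delta>0$. On an active step, (16) and $Q_{\theta_k}(t_k)\le\bar I$ give
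$$D(t_{k+1})-D(t_k)\le\big[Q_{\theta_k}-Q_\theta\big]_{t_k}^{t_{k+1}}+Ch^2\le Ch(v+h),$$
where the last bound uses (2). On an inactive step in $[t_b^*+\delta,t_h^*-\delta]$, $D$ falls by at least $c_\delta h$ for some $c_\delta>0$. Since $0\le D\le C\epsilon$ on that interval, its inactive steps have total length $o(1)$.

Call step $k$ *good* if steps $k-1$ and $k$ are both active, lie in $[t_b^*,t_h^*]$, and have distance at least $\delta$ from $t_b^*$, $t_s$ and $t_h^*$. The other full steps in $[t_{j+1},t_h]$ have total length $O(\delta)+o(1)$, so they contribute $O(\delta\epsilon)+o(\epsilon)$.

On a good step, $\theta_{k-1}$ and $\theta_k$ are away from their zone boundaries. Hence $B_{\theta_{k-1}}(t_k)\ge\bar I$ and $B_{\theta_k}(t_{k+1})\ge\bar I$. Put $m_k=\phi_Q(t_k)^\top(\theta_k-\theta)=O(v)$. There are two cases.

- Before $t_s$ we have $B=Q$, so $D(t_k)\le m_{k-1}+o(v)$ by (6). Since $D$ is nonincreasing there, its mean over the step obeys the same bound.
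- After $t_s$ we have $B=I+\mu(S)$, so $D(t_{k+1})\le m_k+\bar I\kappa h^2/8+o(\epsilon)$. The same bound holds for $D(t_k)$ with $m_{k-1}$. The function $\bar I\ln(\bar I/I)=D+O(\epsilon^2)$ has second derivative $\bar I\kappa+o(1)$. By the trapezoid formula, the mean of $D$ over the step is at most
$$\frac{m_{k-1}+m_k}{2}+\bar I\kappa h^2\Big(\frac18-\frac1{12}\Big)+o(\epsilon).$$

Multiply these bounds by $hw(t_k)$ and sum over the good steps. Including the terms $m_k$ of the other steps changes the sum by $O(\delta v)+o(v)$. Shifting their index then changes it by $o(v)$, because $w$ is continuous. By (11), the good steps contribute at most
$$v\int_{t_b^*}^{t_h^*}w\,\phi_Q^\top d\,dt+\frac{u_b^2h^2}{48}+O(\delta\epsilon)+o(\epsilon).$$
Add (12) and (18), apply (19), and let $\delta\to0$. This gives $\mathcal C\le\Gamma v+Hh^2+o(\epsilon)$. The reports were arbitrary and $\pi_K$ is robust, so together with Part 2 this proves both expansions. ∎

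**Remark 1.** The strategy $\pi_K$ does not depend on $\theta$, yet at each regular instance it asymptotically matches the best robust strategy tailored to that instance. The set $K$ enters the expansion only through $L$, so the width of the prior parameter bounds has no effect at leading order.

### 4.4 Control without Parameter Bounds

We now drop Assumption 1 and ignore the reports of $S$. Since $g$ decreases, the growth observed on one step bounds the growth on the next.

**Definition 2 (Two-Report Strategy $\pi_0$).** Put $a_k=\min\{\hat I_k+v,\bar I\}$ and
$$\hat g_k=\min\Big\{\bar u,\ u_{k-1}+\frac1h\ln\frac{a_k}{\hat I_{k-1}-v}\Big\},\qquad u_k=\max\Big\{0,\ \hat g_k-\frac1h\ln\frac{\bar I}{a_k}\Big\}.$$
If $k=0$ or $\hat I_{k-1}\le v$, use $\hat g_k=\bar u$.

**Theorem 4.** Suppose that $\beta S_0-\gamma\le\bar u$ and $I_0\le\bar I$. Then $\pi_0$ is feasible for all $v,h>0$ and all admissible reports. Suppose in addition that $P_0>\bar I$ and $I_0+2v\le\bar I/q$, where $q=e^{\bar uh}$.

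1. With $\underline I=\max\{(\bar I-2vq)e^{-(\bar u+\gamma)h},\ (\bar I-6vq^2)e^{-\beta^2\bar Ih^2}\}$,
$$\mathcal C(\pi_0,\theta)\le P_0\Big(\frac1{\underline I}-\frac1{\bar I}\Big)+\frac{\bar u^2h^2}{8}. \tag{20}$$
2. Let $\lambda=\bar I/(\bar I-2v)$ and assume $\lambda(S_0+I_0)\le1$. Let $\pi$ be feasible, under all admissible reports, for both $\theta$ and the instance $\theta^\lambda$ in (10). If $\pi$ ignores the reports of $S$, or if $\nu_S\ge S_0/(\bar I-2v)$, then
$$\mathcal C(\pi,\theta)\ge P_0\Big(\frac1{\bar I-2v}-\frac1{\bar I}\Big). \tag{21}$$

*Proof.* Write $I_k=I(t_k)$, and let $\bar g_k=u_k+h^{-1}\ln(I_{k+1}/I_k)$ be the mean of $g$ on step $k$. If $I_k\le\bar I$, then $I_k\le a_k$. We have $g\le\bar u$, and $g(t_k)\le\bar g_{k-1}$ for $k\ge1$, so $g\le\hat g_k$ on step $k$. Thus $I(t)\le a_ke^{(\hat g_k-u_k)(t-t_k)}\le\bar I$ on that step. Feasibility follows by induction.

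*Claim 1.* Step $0$ is inactive. On an active step, $a_k>\bar I/q$ and $I_k\ge a_k-2v$, so
$$I_{k+1}=\bar I\,\frac{I_k}{a_k}\,e^{-(\hat g_k-\bar g_k)h}\ge(\bar I-2vq)\,e^{-(\hat g_k-\bar g_k)h}.$$
We always have $\hat g_k-\bar g_k\le\bar u+\gamma$. If $\bar I>6vq^2$, then $I_{k-1}\ge I_k/q>2v$, and
$$e^{-(\hat g_k-\bar g_{k-1})h}\ge\frac{I_k}{a_k}\Big(1-\frac{2v}{I_{k-1}}\Big)\ge\frac{I_k-2vq}{a_k}\ge1-\frac{4vq^2}{\bar I}.$$
Also $\bar g_{k-1}-\bar g_k\le\beta^2\bar Ih$. These estimates show that every active step ends with $I\ge\underline I$.

Between the ends of two successive active steps, $u$ is nondecreasing, so $\ln I$ is concave and $I\ge\underline I$. On the first active step, say step $k$, we have $1-I/\underline I\le(\bar u-u_k)(t_{k+1}-t)$. If $T$ is the end of any active step, it follows that
$$\int_0^Tu\,(1-I/\underline I)\,dt\le\frac{u_k(\bar u-u_k)h^2}{2}\le\frac{\bar u^2h^2}8 .$$
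The derivative of $I+F(S,\rho)$ is $-uI$, so $\int_0^TuI\,dt\le P_0-\underline I$. Hence $U(T)\le P_0/\underline I-1+\bar u^2h^2/8$. Taking the supremum over $T$ and subtracting $J^*=P_0/\bar I-1$ gives (20).

*Claim 2.* Run $\pi$ on $\theta^\lambda$ with constant errors $-\nu_Xv$. Let $S,I$ be the states of $\theta$ under the resulting control. Feasibility for $\theta^\lambda$ gives $I\le\bar I/\lambda=\bar I-2v$, and so $(\lambda-1)I\le2v$. If $\nu_S\ge S_0/(\bar I-2v)$, then also $(\lambda-1)S\le2\nu_Sv$. The reports that $\pi$ uses are therefore admissible for $\theta$ and produce the same control. By Lemma 2 with threshold $\bar I-2v$, this control costs at least $P_0/(\bar I-2v)-1$. ∎

**Remark 2.** The bound (20) is $O(v+h^2)$. For fixed $v$ it converges to (21) as $h\to0$. Under the hypotheses of Claim 2, the right side of (21) is thus the exact least additional cost in the limit of fast reporting, at a fixed noise level.

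### 4.5 Comparison with Overestimation

The strategy analyzed in [9, Theorems 3 and 4] starts isolating no later than $t_b^*$. It then applies the rate $\hat u=\hat\beta_{\max}\hat S_{\max}-\hat\gamma_{\min}$ until that rate reaches zero. As in [9], we consider the unsaturated case and suppose that $\hat u\le\bar u$. Put $\Lambda=\ln(S_b/\rho)/(\beta\bar I)$.

**Proposition 1.** Suppose that $\hat u\ge g+\delta$, with $\delta>0$, from the start of isolation for as long as $S\ge\rho$. If $\delta\Lambda<1$, then $\mathcal C\ge-\ln(1-\delta\Lambda)\ge\delta\Lambda$. Otherwise the cost is infinite.

*Proof.* During this period, $I-(\delta/\beta)\ln S$ is nonincreasing. If the cost is finite, then $t_h<\infty$ and $0<I(t_h)\le\bar I(1-\delta\Lambda)$. Both claims now follow from (4). ∎

In [9], $\hat\beta_{\max}=\hat\beta+b$ and $\hat\gamma_{\min}=\hat\gamma-b$, where $b$ bounds the Euclidean estimation error. By the Cauchy–Schwarz inequality,
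$$\hat u-g\ge b\big(1+S-\sqrt{1+S^2}\big)\ge bS/2,$$
so Proposition 1 applies with $\delta=b\rho/2$. For fixed estimation times and noise bound $v$, the formula in [9, Theorem 1] has $b\ge c(h+v/h)$. The additional cost of that design is therefore at least $c(h+v/h)$, compared with $O(v+h^2)$ here.

## 5 Numerical Example

We evaluate our formulas for the parameters of [9, Section 5.2]: $\beta=0.16$, $\gamma=1/30$, $I_0=10^{-5}$, $S_0=1-I_0$, $\bar I=0.01$ and $\bar u=0.15$. They give $P_0\approx0.465$, $J^*\approx45.5$, $u_b=g_b\approx0.125$ and $\Lambda\approx972$.

By Proposition 1, overestimation has infinite cost if $\hat\gamma_{\min}$ is 4% below $\gamma$, even when $\beta$ and the states are known exactly.

With daily reports ($h=1$) and $v=10^{-4}$, the bound (20) shows that $\pi_0$ has additional cost at most $4.2$, without using either rate. The leading terms of Theorem 3 satisfy $\Gamma v\le0.93$ and $Hh^2\le0.0023$.

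## 6 Conclusion

For regular instances in a compact, strictly feasible family, we determined the least additional cost of guaranteeing an infection threshold up to $o(v+h^2)$, and gave one strategy that attains it. With sufficient isolation capacity, a two-report rule achieves a cost of order $v+h^2$ without parameter bounds.

The results concern constant rates and worst-case bounded errors. The remainder in Theorem 3 is not claimed to be uniform in the instance, and we have not analyzed the cost of computing $\pi_K$. Random errors, reporting delays and time-varying rates are natural next questions.
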